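# Differentiable Polynomial Circuits: No Finite Axiomatisation without Stop-Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polynomial circuits of Wilson and Zanasi, once given a comparator with a straight-through derivative, express every function over a finite commutative semiring. We ask whether finitely many equations can identify exactly those circuits which have the same values and the same iterated reverse derivatives. We show that they can if and only if the semiring has a zero sum or a zero divisor. Thus modular arithmetic has a finite axiomatisation, while boolean and saturating arithmetic have none. The cause is the stop-gradient operation. We prove that a functionally complete category of circuits can be finitely axiomatised only if it defines stop-gradient, whatever gates and surrogate gradients it uses, and we prove the converse for piecewise polynomial extensions of circuits with a comparator. Equivalence up to any fixed order of differentiation is finitely axiomatisable over every finite commutative semiring.

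## 1 Introduction

Gradient-based learning can be carried out in any reverse derivative category (RDC) [5, 6]. Wilson and Zanasi [12] constructed a family of RDCs suited to discrete models: for a finite commutative semiring $S$, the circuits of $\mathsf{PolyCirc}^=_S$ are built from constants, addition, multiplication and a *comparator*. The comparator makes every function $S^m\to S^n$ expressible, and its reverse derivative is a version of the straight-through estimator [2].

The presentation in [12] constrains the comparator only on constant inputs. In order to simplify models by rewriting, one would like many more equations. However, not every equation between functions is available, since two circuits may compute the same function and have different derivatives. This was already observed in [11] for the law $x\cdot x=x$ of Lafont's boolean circuits [7]. The equations which can be imposed are those preserving the values of a circuit and of all its iterated reverse derivatives. We call them *valid*, and ask whether they follow from finitely many axioms.

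Our first contribution is a complete answer: a finite axiomatisation exists exactly when two nonzero elements of $S$ can add or multiply to zero. This has a bearing on the choice of arithmetic. Saturating arithmetic is proposed in [12] because it prevents gradients from cancelling, and the semirings in which neither sums nor products of gradients can cancel are exactly those with no finite axiomatisation.

Our second contribution explains the dichotomy, and shows that it is not an accident of the comparator. The *stop-gradient* operation of differentiable programming (see e.g. [10]) computes the identity and has derivative zero. Adding it to $\mathsf{PolyCirc}^=_S$ always yields a finite axiomatisation. Conversely, take any finite set of gates, with any surrogate gradients, which makes polynomial circuits functionally complete. We prove that if the valid equations are finitely axiomatisable, then stop-gradient is definable from these gates. So every repair by auxiliary gates must introduce this particular operation.

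The closest completeness result we know is Plotkin's axiomatisation of partial differentiation [9]. It concerns smooth real functions, where a function determines its derivatives and there are no surrogate gradients. The completeness results of [11, 12] identify comparator-free circuits with formal polynomials. To our knowledge, the present question has not been considered before. Our normal forms refine the function tables of [12] by storing a polynomial in each entry. Our negative result follows the standard strategy of building a model of all valid equations in few variables, used for tropical semirings in [1]; see also [4] for a lower bound on the width of axioms for quantum circuits. The model we build is new. Finally, stop-gradient plays a role comparable to that of the left merge in process algebra [3, 8].

*Synopsis.* Section 2 fixes our categories of circuits and the notion of validity. Section 3 determines when stop-gradient is definable. We use it to give a finite axiomatisation in Section 4, and show that it is necessary in Section 5. Section 6 examines particular semirings. The model needed in Section 5 is constructed in Appendix A.

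## 2 Circuits and Valid Equations

Throughout, $S$ is a finite commutative semiring with $0\ne1$. All our categories are cartesian and generated by one object. We may therefore write a circuit $m\to n$ as an $n$-tuple of *terms* in variables $x_1,\dots,x_m$, one variable for each input wire. Reasoning with string diagrams then amounts to ordinary equational logic.

Recall from [12] that $\mathsf{PolyCirc}_S$ is presented by $+$, $\cdot$ and a constant for each $s\in S$, subject to the laws of commutative semirings and the addition and multiplication tables of $S$. It is an RDC, in which $\mathsf R[f]\colon m+n\to m$ multiplies by the transposed Jacobian of $f\colon m\to n$. The category $\mathsf{FinSet}_S$ has the functions $S^m\to S^n$ as its morphisms $m\to n$.

**Definition 1.** A **circuit category** over $S$ is an RDC $\mathscr C$ presented by adding to $\mathsf{PolyCirc}_S$ finitely many *gates* $\sigma\colon r\to1$ and finitely many equations, such that:

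1. each gate is assigned a function $S^r\to S$, and these functions satisfy the equations, giving a cartesian functor $\mathsf F\colon\mathscr C\to\mathsf{FinSet}_S$;
2. $\mathsf R$ is unchanged on the generators of $\mathsf{PolyCirc}_S$, and for each gate there are terms $\sigma_1,\dots,\sigma_r$, its *surrogate gradient*, with
$$\mathsf R[\sigma](x,y)=\big(y\cdot\sigma_1(x),\dots,y\cdot\sigma_r(x)\big).$$

It is **functionally complete** if $\mathsf F$ is full. The *operations* of $\mathscr C$ are the gates, the constants, $+$ and $\cdot$.

*Example 1.* $\mathsf{PolyCirc}^=_S$ has a single gate $\mathsf{cmp}\colon2\to1$, which returns $1$ on equal inputs and $0$ otherwise. Its equations record these values on constants, and its surrogate gradient is $(1,1)$. We call this gate the *straight-through comparator*. By [12, Section 5], $\mathsf{PolyCirc}^=_S$ is a functionally complete circuit category.

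For a term $f$, we write $f(a)$ for $\mathsf F(f)(a)$, and $\partial_if$ for the $i$th component of $\mathsf R[f](x,1)$. Induction on terms, using the chain rule for $\mathsf R$, gives

$$\mathsf R[f_1,\dots,f_n](x,y)_i=\sum_j y_j\,\partial_if_j,\qquad \partial_i\big(u(g_1,\dots,g_m)\big)=\sum_l(\partial_lu)(g_1,\dots,g_m)\,\partial_ig_l. \tag{1}$$

The operators $\partial_i$ commute, by the symmetry axiom RD.7 of [5]. We use multi-index notation $\partial^\alpha$, with $|\alpha|=\sum_i\alpha_i$ and $\alpha!=\prod_i\alpha_i!$.

**Definition 2.** Let $k\in\{1,2,\dots,\infty\}$. For parallel circuits, write $f\approx_kg$ if $\mathsf F(\mathsf R^{(\nu)}[f])=\mathsf F(\mathsf R^{(\nu)}[g])$ for all integers $0\le\nu\le k$. We abbreviate $\approx_\infty$ to $\approx$, and call the equation $f=g$ **valid** if $f\approx g$.

Thus $\approx_1$ relates circuits with the same forward and backward passes.

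**Lemma 1.** *For terms $f,g$, we have $f\approx_kg$ if and only if $\partial^\alpha f(a)=\partial^\alpha g(a)$ for all $a$ and all $|\alpha|\le k$. Tuples are compared componentwise, and $\approx_k$ is a congruence.*

*Proof.* By (1), each component of $\mathsf R^{(\nu)}[f]$ is a fixed polynomial in the new inputs and the derivatives of order at most $\nu$ of the components of $f$. Conversely, each derivative of order $\nu$ is obtained from $\mathsf R^{(\nu)}[f]$ by setting the new inputs to $0$ or $1$ and selecting an output. Finally, by (1) the derivatives of a composite up to order $k$ are determined by those of its factors. ∎

Any congruence respected by both $\mathsf R$ and $\mathsf F$ is contained in $\approx$, and $\approx$ is itself such a congruence. Hence $\mathscr C/{\approx}$ is the coarsest quotient of $\mathscr C$ in which circuits can still be evaluated and differentiated.

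**Definition 3.** An **axiomatisation** of $\approx_k$ is a set of equations which, together with the presentation of $\mathscr C$, generates the congruence $\approx_k$. The **width** of an equation is its number of variables.

## 3 Defining Stop-Gradient

**Definition 4.** A term $u(x)$ is **$k$-flat** at $a\in S$ if $\partial^\nu u(a)=0$ for all integers $1\le\nu\le k$. A **stop-gradient of order $k$** is a term which computes the identity on $S$ and is $k$-flat at every point. When $k=\infty$ we simply say *flat* and *stop-gradient*.

It is enough for the gradient to be lost at a single point.

**Lemma 2.** *Let $\mathscr C$ be functionally complete. If some term $u(x)$ computes a nonconstant function and is $k$-flat at some point, then $\mathscr C$ has a stop-gradient of order $k$.*

*Proof.* By the chain rule, $g(f(x))$ is $k$-flat at $a$ whenever $f$ is $k$-flat at $a$ or $g$ is $k$-flat at $f(a)$.

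Let $u$ be $k$-flat at $a$, and let $u(b)\neq u(a)$. Choose terms $p,q$ with
$$p(0)=a,\qquad p(1)=b,\qquad q(u(a))=1,\qquad q(u(b))=0.$$
Then $v(x)=q(u(p(x)))$ exchanges $0$ and $1$, and is $k$-flat at $0$. So $v(v(x))$ fixes $0$ and $1$, and is $k$-flat at both. If $\chi_s$ computes the indicator function of $s$, then $\sum_s s\cdot v(v(\chi_s(x)))$ is the required term. ∎

**Definition 5.** A semiring is **positive** if $b+c=0$ implies $b=c=0$, and $bc=0$ implies $b=0$ or $c=0$.

**Proposition 1.** *Let $\mathscr C$ be a functionally complete circuit category over $S$.*

*(a) $\mathscr C$ has a stop-gradient of every finite order.*

*(b) If $S$ is not positive, then $\mathscr C$ has a stop-gradient.*

*(c) If $S$ is positive, then $\mathsf{PolyCirc}^=_S$ has no stop-gradient.*

*Proof.* For (a), apply Lemma 2 to $x^{k+1}$ at the point $0$.

For (b), we find a term with zero derivative which distinguishes $0$ from $1$. If $b\ne0$ has an additive inverse, then it has a finite additive order $N$, and we take $b\,x^N$. If $bc=0$ with $b,c\neq0$, we take $b\,\chi_0(cx)$, whose derivative is a multiple of $bc$.

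For (c), we show by induction that every term $f(x)$ is either equivalent to a constant or flat at no point. A stop-gradient is neither. The claim holds for $x$ and for constants. Let $f$ be $g+h$, $\mathsf{cmp}(g,h)$ or $gh$. If both $g$ and $h$ are equivalent to constants, so is $f$. Otherwise, say $g$ is nowhere flat.

In the first two cases, $\partial^\nu f=\partial^\nu g+\partial^\nu h$ for $\nu\geq1$, so $f$ is nowhere flat by positivity. In the third, if $h\approx0$ then $f\approx0$. If not, then for each $a$ there are $\nu\ge1$ and $\mu\ge0$ with $\partial^\nu g(a)\ne0$ and $\partial^\mu h(a)\ne0$. Their product is a summand of $\partial^{\nu+\mu}f(a)$, which is therefore nonzero. ∎

## 4 A Finite Axiomatisation

Stop-gradient allows us to separate the value carried by a wire from its derivatives. We now use this to obtain normal forms.

**Definition 6.** An operation $\sigma\colon r\to1$ is **piecewise polynomial** if for each $a\in S^r$ there is a polynomial $P_{\sigma,a}\in S[t_1,\dots,t_r]$ with no constant term such that
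$$\partial^\alpha\sigma(a)=(\partial^\alpha P_{\sigma,a})(0)\qquad\text{for all }\alpha\ne0.$$

For addition and the straight-through comparator we may take $t_1+t_2$. For multiplication we take $a_2t_1+a_1t_2+t_1t_2$, and for constants we take $0$. More generally, any gate which borrows the reverse derivative of a polynomial is piecewise polynomial.

Suppose that the gates of $\mathscr C$ are piecewise polynomial and include the straight-through comparator, and let $\mathsf{sg}$ be a stop-gradient of order $k$. Define
$$e_s(x):=\mathsf{sg}(\mathsf{cmp}(x,s)),\qquad \theta(x):=\mathsf{cmp}(x,e_0(x)).$$
The term $e_s$ computes the indicator of $s$ and is everywhere $k$-flat. The term $\theta$ always has value $0$ and first derivative $1$, and its derivatives of orders $2,\dots,k$ vanish.

For tuples, put $e_a(x)=\prod_ie_{a_i}(x_i)$ and $\theta(x)=(\theta(x_1),\dots,\theta(x_m))$. A *normal form* is a term
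$$f=\sum_{a\in S^m}e_a(x)\,P_a(\theta(x)),\qquad P_a\in S[t_1,\dots,t_m].$$
By the chain rule and the properties just listed, it satisfies

$$\partial^\alpha f(a)=(\partial^\alpha P_a)(0)=\alpha!\cdot(\text{coefficient of }t^\alpha\text{ in }P_a)\qquad\text{for }|\alpha|\le k. \tag{2}$$

Let $N=|S|$. Our axioms are the following, where $\sigma$ ranges over the operations of $\mathscr C$.

- **[A.1]** $\sum_se_s(x)=1$, and $e_s(x)\,e_{s'}(x)=0$ for $s\ne s'$.
- **[A.2]** $x=\theta(x)+\sum_s s\,e_s(x)$.
- **[A.3]** $e_s(\sigma(x))=\sum_{a\,:\,\sigma(a)=s}e_a(x)$.
- **[A.4]** $\theta(\sigma(x))=\sum_ae_a(x)\,P_{\sigma,a}(\theta(x))$.
- **[A.5]** $c\,\theta(x)^\beta=d\,\theta(x)^\beta$, for $\beta\in\{0,\dots,N^2+N\}^{N^2}$ and $c,d\in S$ with $\beta!\,c=\beta!\,d$.
- **[A.6]** (only if $k$ is finite) $\theta(x_1)\cdots\theta(x_{k+1})=0$.

The bounds in A.5 come from the next lemma.

**Lemma 3.** *If $\alpha!\,c=\alpha!\,d$ in $S$, then $\beta!\,c=\beta!\,d$ for some $\beta\le\alpha$ having at most $N^2$ nonzero entries, each less than $N^2+N$.*

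*Proof.* For $s\in S$, the kernel equivalences of the maps $x\mapsto s^\nu x$ increase with $\nu$, and remain constant once two consecutive ones agree. They are therefore constant for $\nu\ge N$.

Choose $\beta\le\alpha$ minimal with $\beta!\,c=\beta!\,d$. Regard $\beta!$ as the product of the factors $l\cdot1\in S$, over all $i$ and $1\le l\le\beta_i$. If $\beta_i>0$, then the element $\beta_i\cdot1$ occurs at most $N$ times among these factors. Otherwise we could cancel one occurrence and decrease $\beta_i$. It follows that $\beta$ has at most $N^2$ nonzero entries.

The sequence $l\cdot1$ is periodic for $l\geq N$, with some period $\lambda\le N$. If $\beta_i\ge N^2+N$, then $\beta_i,\beta_i-\lambda,\dots,\beta_i-N\lambda$ would give $N+1$ occurrences of $\beta_i\cdot1$. ∎

**Theorem 1.** *Let $\mathscr C$ be a circuit category whose gates are piecewise polynomial and include the straight-through comparator. If $\mathscr C$ has a stop-gradient of order $k\le\infty$, then A.1–A.6 form a finite axiomatisation of $\approx_k$.*

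*Proof.* We check soundness using Lemma 1. In A.1 and A.3, the two sides have the same values, and all derivatives of orders $1,\dots,k$ vanish. Axiom A.2 follows from the properties of $e_s$ and $\theta$. The term $\theta(\sigma(x))$ has value $0$ and the same derivatives of orders $1,\dots,k$ as $\sigma(x)$, so A.4 follows from (2). Axioms A.5 and A.6 also follow from (2), taking $P_a$ independent of $a$.

For completeness, we work with terms in $x_1,\dots,x_m$ modulo the axioms. By A.1, the $e_a(x)$ are orthogonal idempotents with sum $1$. Write $f\equiv_ag$ for $e_a(x)f=e_a(x)g$. This is a semiring congruence, and $f=g$ follows if $f\equiv_ag$ for all $a$.

We claim that for every term $f$ and every $a\in S^m$ there is a polynomial $P_{f,a}$ with
$$e_s(f)\equiv_a\begin{cases}1&\text{if }f(a)=s\\0&\text{otherwise}\end{cases}\qquad\text{and}\qquad\theta(f)\equiv_aP_{f,a}(\theta(x)).$$
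For $f=x_i$, use A.1 and take $t_i$. Let $f=\sigma(f_1,\dots,f_r)$, and put $b=(f_1(a),\dots,f_r(a))$. By induction, $e_{b'}(f_1,\dots,f_r)$ is $\equiv_a1$ for $b'=b$, and $\equiv_a0$ otherwise. The first half of the claim now follows from A.3. The second follows from A.4, with $P_{f,a}=P_{\sigma,b}(P_{f_1,a},\dots,P_{f_r,a})$.

By A.2 we obtain $f\equiv_af(a)+P_{f,a}(\theta(x))$. Summing over $a$ shows that every term is provably equal to a normal form.

Finally, take two normal forms related by $\approx_k$, and let $c,d$ be the coefficients of $t^\alpha$ in their polynomials at $a$. It suffices to derive $c\,\theta(x)^\alpha=d\,\theta(x)^\alpha$. If $|\alpha|>k$, both sides are $0$ by A.6. Otherwise $\alpha!\,c=\alpha!\,d$ by (2). Take $\beta$ as in Lemma 3, and multiply the corresponding instance of A.5 by $\theta(x)^{\alpha-\beta}$. ∎

**Corollary 1.** *For every $S$ and every finite $k$, the congruence $\approx_k$ on $\mathsf{PolyCirc}^=_S$ is finitely axiomatisable. So is $\approx$, once we add a gate computing the identity with surrogate gradient $0$.*

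*Proof.* The first claim follows from Proposition 1(a). For the second, the new gate has the reverse derivative of the zero morphism, so adding it gives an RDC by the extension theorem of [12, Section 3]. It is piecewise polynomial, and it is a stop-gradient. ∎

## 5 The Necessity of Stop-Gradient

We now prove a converse to Theorem 1. Here the gates need not be piecewise polynomial, nor include the straight-through comparator.

Let $\mathscr C$ be functionally complete and have no stop-gradient. Then $S$ is positive, by Proposition 1(b). The finite additive semigroup generated by $1$ contains an element $\omega$ with $\omega+\omega=\omega$, and $\omega\neq0$ by positivity. Let $\delta$ be any term computing the indicator of $0$, and put $\rho(x)=\delta(\delta(x))$. In variables $x_1,\dots,x_n$, define
$$z_0=\delta(x_1),\qquad z_i=\rho(x_i)\,\delta(x_{i+1})\quad(0<i<n),\qquad z_n=\rho(x_n),$$
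and $\tau_n=z_0+\dots+z_n$. We consider the equation

$$\omega\,\tau_n=\omega\,\tau_n+\omega. \tag{$E_n$}$$

It says that every sequence starts with zero, ends with a nonzero element, or somewhere passes from nonzero to zero.

**Theorem 2.** *Let $\mathscr C$ be a functionally complete circuit category with no stop-gradient, and let $r$ be the largest arity of its operations. For $n\ge4(m+r)$, the equation $(E_n)$ is valid, but cannot be derived from the valid equations of width at most $m$. Consequently, $\approx$ has no axiomatisation of bounded width.*

*Proof.* At any input, each $z_i$ is $0$ or $1$, and at least one is $1$. So both sides of $(E_n)$ always have value $\omega$. Their derivatives of positive order agree, so the equation is valid.

In Appendix A we construct an algebra for the operations of $\mathscr C$ which satisfies every valid equation of width at most $m$, but not $(E_n)$. This proves underivability. The last claim follows by taking $m$ to bound the widths of both a proposed axiomatisation and the presentation of $\mathscr C$. ∎

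The idea behind the algebra is as follows. Consider the inputs $(1,\dots,1,0,\dots,0)$, which have a 'wall' between the ones and the zeros. Each $z_i$ detects one position of the wall. Without stop-gradient, a subcircuit cannot inspect a variable without affecting the derivatives, and this forces an equation of small width to inspect few positions. We can therefore interpret every such equation as though the wall were somewhere else. In the resulting algebra, every $z_i$ is false.

*Remark 1.* Theorem 2 remains true if we also allow the rule 'from $f=g$ infer $\mathsf R[f]=\mathsf R[g]$', provided $m$ bounds the width of the presentation. Indeed, the valid equations of width at most $m$ are closed under partial derivatives. By (1), their consequences are closed under partial derivatives, and hence under $\mathsf R$.

Combining Theorems 1 and 2 with Proposition 1 gives our main results.

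**Corollary 2.** *Let $\mathscr C$ be a circuit category whose gates are piecewise polynomial and include the straight-through comparator. The following are equivalent:*

1. *$\approx$ has a finite axiomatisation;*
2. *$\approx$ has an axiomatisation of bounded width;*
3. *$\mathscr C$ has a stop-gradient.*

**Corollary 3.** *The valid equations of $\mathsf{PolyCirc}^=_S$ have a finite axiomatisation if and only if $S$ is not positive.*

## 6 Axiomatising Arithmetic: Case Studies

*Modular Arithmetic and Finite Fields.* No nonzero ring is positive, so $\mathsf{PolyCirc}^=_{\mathbb Z_q}$ has a finite axiomatisation for every $q\ge2$. Over a field with $q$ elements and characteristic $p$, the term $x^q$ is a stop-gradient, and two equations suffice:
$$x^{pq}=x^p,\qquad \mathsf{cmp}(x,y)=1-(x-y)^{q(q-1)}+(x-x^q)+(y-y^q).$$
Both are valid, since their sides have equal values and equal constant first derivatives. The second eliminates all comparators.

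Now $\alpha!\neq0$ exactly when every $\alpha_i<p$. So a polynomial vanishes at $a$ together with all its derivatives exactly when it lies in the ideal generated by the $(x_i-a_i)^p$. By the Chinese remainder theorem, the intersection of these ideals is generated by the polynomials $\prod_s(x_i-s)^p=x_i^{pq}-x_i^p$. This proves completeness. Over $\mathbb Z_2$, the equation $x^4=x^2$ is thus precisely what can be retained of the law $x^2=x$ discarded in [11].

*The Boolean Semiring.* Let $\mathbb B=\{0,1\}$ with $1+1=1$. Without the comparator, $\partial^\alpha f(0)$ is the coefficient of $x^\alpha$ in $f$. The presentation of $\mathsf{PolyCirc}_{\mathbb B}$ therefore already proves every valid equation.

With the comparator we gain negation, $\bar x=\mathsf{cmp}(x,0)$, and lose finite axiomatisability. After removing double negations, $(E_n)$ says that adding $1$ does not change the tautology
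$$\bar x_1+x_1\bar x_2+\dots+x_{n-1}\bar x_n+x_n.$$
Boolean algebra proves this using laws in three variables. A proof which preserves all derivatives at every step needs laws whose width grows linearly with $n$.

*Saturating Arithmetic.* The semiring $\mathsf{Sat}_q$ consists of $\{0,\dots,q-1\}$, with sums and products truncated at $q-1$. It is positive for every $q\ge2$, so $\mathsf{PolyCirc}^=_{\mathsf{Sat}_q}$ has no finite axiomatisation at any precision.

A tool based on equational rewriting has two ways to recover a finite complete set of rules, both given by Corollary 1. It may fix in advance how many times models will be differentiated, or it may provide stop-gradient. By Theorem 2, any other choice of additional gates can succeed only by making stop-gradient definable.

## 7 Conclusions and Future Work

We have determined the finite commutative semirings over which polynomial circuits with a comparator have a finite complete equational theory. We have also shown that, for functionally complete circuit categories, a finite theory requires the ability to stop gradients. By Lemma 2, such a category either contains a nonconstant circuit which loses its gradient entirely, or has no finite axiomatisation.

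Some questions remain. Theorem 1 assumes piecewise polynomial gates and the straight-through comparator, whereas Theorem 2 assumes neither, and we do not know how far these assumptions can be weakened. It would also be useful to have an explicit infinite axiomatisation of $\mathsf{PolyCirc}^=_S$ for positive $S$, or a finite one using conditional equations.

## A Construction of the Separating Algebra

We complete the proof of Theorem 2 in four steps:

1. without stop-gradient, derivatives cannot be hidden (Lemma 4);
2. the vanishing derivatives of $\tau_n$ restrict the circuits it can be built from (Lemma 5);
3. such circuits allow the wall to be moved (Lemma 6);
4. evaluating with the wall elsewhere respects equations of small width (Lemmas 7 and 8).

Throughout, $\mathscr C$ is functionally complete and has no stop-gradient, so $S$ is positive. Let $Q_m$ be the set of terms in $x_1,\dots,x_m$ modulo $\approx$. It is a commutative semiring whose *constants* are the elements of $S$. Evaluation, substitution and partial derivatives are well defined on these classes, and equalities below are equalities of classes. For $f\in Q_m$, put
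$$\operatorname{var}(f)=\{i:\partial_if\ne0\}.$$

**Lemma 4.** *Let $f\in Q_m$ and $a\in S^m$.*

*(a) If $\partial_i^\nu f(a)=0$ for all $\nu\ge1$, then changing the $i$th coordinate of $a$ does not change $f(a)$.*

*(b) If $\partial^\alpha f(a)=0$ for all $\alpha$, including $\alpha=0$, then $f=0$.*

*(c) The semiring $Q_m$ is positive.*

*(d) If $i\notin\operatorname{var}(f)$, then substituting a constant for $x_i$ leaves $f$ unchanged. In particular, if $\operatorname{var}(f)=\emptyset$ then $f$ is a constant.*

*(e) If $f\neq0$ and $g_1,\dots,g_m\in Q_n$ are all nonconstant, then $f(g_1,\dots,g_m)\ne0$.*

*Proof.* (a) Fix the other variables at their values in $a$. The resulting unary term is flat at $a_i$, so it computes a constant function by Lemma 2.

(b) Part (a) applies to every $\partial^\alpha f$ and every $i$. The hypothesis therefore passes from $a$ to any point differing in one coordinate, and hence to all points.

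(c) If $f+g=0$, then all derivatives of $f$ and $g$ vanish by positivity of $S$. If $f,g\ne0$, then by (b) there are $\alpha,\beta$ with $\partial^\alpha f(a)\ne0$ and $\partial^\beta g(a)\ne0$ at the same point $a$. Their product is a summand of $\partial^{\alpha+\beta}(fg)(a)$, so $fg\neq0$.

(d) Let $f'$ be the result of the substitution. If $\alpha_i>0$, then $\partial^\alpha f$ and $\partial^\alpha f'$ are both zero. If $\alpha_i=0$, they have the same values by (a) applied to $\partial^\alpha f$.

(e) Write $g=(g_1,\dots,g_m)$, and suppose $f(g)=0$. Then $\sum_l(\partial_lf)(g)\,\partial_ig_l=0$ for all $i$. For each $l$, some $\partial_ig_l$ is nonzero by (d), so $(\partial_lf)(g)=0$ by (c). Repeating the argument gives $(\partial^\alpha f)(g)=0$ for all $\alpha$. Evaluating at any point and applying (b), we get $f=0$. ∎

We will need to discard arguments which have no effect on a composite. Let $u\in Q_m$ and $g_1,\dots,g_m\in Q_n$. Substitute into $u$ those $g_l$ which are constants, and call the result $u^\circ$. We call the indices in $L=\operatorname{var}(u^\circ)$, and the corresponding $g_l$, **essential**. By Lemma 4(d), we may regard $u^\circ$ as having only the variables indexed by $L$. Then

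$$u(g)=u^\circ\big((g_l)_{l\in L}\big),\qquad u(b)=u^\circ\big((b_l)_{l\in L}\big), \tag{3}$$

where the second equation holds for each $b\in S^m$ such that $b_l=g_l$ whenever $g_l$ is a constant. For $l\in L$, the element $g_l$ is nonconstant and $\partial_lu^\circ\ne0$.

**Definition 7.** An element $f\in Q_n$ is **local** if $\operatorname{var}(f)\subseteq\{p-1,p,p+1\}$ for some $p$. It is **tame** if:

- **[T.1]** $\partial_i\partial_pf=0$ whenever $|i-p|\ge2$;
- **[T.2]** $\partial_i^\nu f(a)=0$ whenever $\nu\ge1$, $1<i<n$, $a_{i-1}=0$ and $a_{i+1}=1$.

Both conditions require only that certain derivatives of positive order vanish at certain points. Hence constants are tame, and tame elements are closed under sums and multiplication by constants.

Each $z_i$ is tame. Condition T.1 is clear, and T.2 is immediate for $z_0$ and $z_n$, which involve only $x_1$ and $x_n$ respectively. For $0<i<n$, the derivative $\partial_i^\nu z_i$ has the factor $\delta(x_{i+1})$, which vanishes when $a_{i+1}=1$. Likewise $\partial_{i+1}^\nu z_i$ has the factor $\rho(x_i)$, which vanishes when $a_i=0$. Thus both sides of $(E_n)$ are tame.

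**Lemma 5.** *Let $f=u(g_1,\dots,g_m)\in Q_n$.*

*(a) If $g_l$ is essential, then $\operatorname{var}(g_l)\subseteq\operatorname{var}(f)$.*

*(b) If $f$ is tame, then every essential $g_l$ is tame or local.*

*(c) If $f$ is tame, and $h$ is obtained from $u^\circ((g_l)_{l\in L})$ by replacing each non-local $g_l$ with an arbitrary constant, then $h$ is tame.*

*Proof.* By (3), we may assume that $u=u^\circ$ and that all indices are essential. Put $c_l=(\partial_lu)(g)$, which is nonzero by Lemma 4(e). We have

$$\partial_if=\sum_lc_l\,\partial_ig_l. \tag{4}$$

Part (a) follows by positivity of $Q_n$.

For (b), suppose first that $c_l$ is nonconstant, and choose $p\in\operatorname{var}(c_l)$. For each $i\in\operatorname{var}(g_l)$, the element $\partial_p\partial_if$ has the nonzero summand $\partial_pc_l\cdot\partial_ig_l$. So $|i-p|\le1$ by T.1, and $g_l$ is local.

Suppose instead that $c_l$ is a constant. Then $c_l\,\partial^\alpha g_l$ is a summand of $\partial^\alpha f$ for every $\alpha\ne0$. Since $S$ is positive and $c_l\neq0$, the derivative $\partial^\alpha g_l$ vanishes wherever $\partial^\alpha f$ does. So $g_l$ is tame.

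For (c), let $g_p$ be non-local. We have just seen that $c_p$ must be a constant, so for all $i$,
$$0=\partial_ic_p=\sum_l(\partial_l\partial_pu)(g)\,\partial_ig_l.$$
Each $g_l$ is nonconstant, so Lemma 4(c) and (e) give $\partial_p\partial_lu=\partial_l\partial_pu=0$ for all $l$. By Lemma 4(d), no $\partial_lu$ depends on its $p$th argument. Replacing the non-local arguments by constants therefore leaves every $c_l$ unchanged, and
$$\partial_ih=\sum_{l\,:\,g_l\text{ local}}c_l\,\partial_ig_l.$$
Comparing with (4), every derivative of $h$ of positive order is a summand of the corresponding derivative of $f$. So $h$ is tame. ∎

Let $J=\{0,\dots,n\}$ be the set of *positions*. For $j\in J$, let $w_j\in S^n$ consist of $j$ ones followed by $n-j$ zeros. We say that $j$ **avoids** $f\in Q_n$ if $j,j+1\notin\operatorname{var}(f)$. A local element is avoided by all but at most four positions.

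**Lemma 6.** *If $h$ is tame and both $j$ and $j'$ avoid $h$, then $h(w_j)=h(w_{j'})$.*

*Proof.* Let $j<j'$. Starting from $w_j$, change the coordinates $j',j'-1,\dots,j+1$ from $0$ to $1$, in this order. The changes at $j'$ and $j+1$ preserve the value of $h$, because these indices are not in $\operatorname{var}(h)$. When any other coordinate $i$ is changed, its left neighbour is $0$ and its right neighbour is $1$. So the value is preserved by T.2 and Lemma 4(a). ∎

We can now define the carrier of the algebra. An element is a circuit together with a purported value at each wall.

**Definition 8.** Let $A$ be the set of pairs $(f,v)\in Q_n\times S^J$ such that:

- **[M.1]** $v_j=f(w_j)$ whenever $j$ avoids $f$;
- **[M.2]** if $f$ is tame then $v$ is a constant vector, and otherwise $v_j=f(w_j)$ for all $j$.

**Lemma 7.** *Let $u\in Q_m$ and $(g_1,v^1),\dots,(g_m,v^m)\in A$. Put*
$$f=u(g_1,\dots,g_m),\qquad y_j=u(v^1_j,\dots,v^m_j).$$

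*(a) If $j$ avoids $f$, then $y_j=f(w_j)$.*

*(b) If $f$ is tame, then $y_j$ takes the same value at all positions which avoid every essential local $g_l$.*

*Proof.* If $g_l$ is a constant, then $v^l_j=g_l$ for all $j$ by M.1. Hence $y_j=u^\circ((v^l_j)_{l\in L})$ by (3).

For (a), the position $j$ avoids every essential $g_l$ by Lemma 5(a). So $v^l_j=g_l(w_j)$ for $l\in L$, and $y_j=f(w_j)$.

For (b), each essential non-local $g_l$ is tame by Lemma 5(b), so its vector $v^l$ is constant. Replace each such $g_l$ by that constant. Lemma 5(c) gives a tame element $h$. If $j$ avoids every essential local $g_l$, then $j$ avoids $h$ by the chain rule, and $y_j=h(w_j)$ by M.1. Now apply Lemma 6. ∎

From now on, fix $m$ and $n\ge4(m+r)$ as in Theorem 2. We interpret each operation $\sigma$ of $\mathscr C$ in $A$. Given arguments $(g_l,v^l)$, form $f$ and $y$ as in Lemma 7 with $u=\sigma$. The result is $(f,v)$, where:

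- if $f$ is not tame, then $v_j=f(w_j)$ for all $j$;
- if $f$ is tame, then $v$ is the constant vector whose entry is the common value in Lemma 7(b).

This value exists, because at most $4r$ of the $n+1$ positions are excluded. The pair $(f,v)$ satisfies M.2 by construction, and M.1 is immediate when $f$ is not tame. When $f$ is tame, a position $j$ avoiding $f$ avoids every essential $g_l$ by Lemma 5(a), so $v_j=y_j=f(w_j)$ by Lemma 7(a). Thus $A$ is an algebra for the operations of $\mathscr C$.

**Lemma 8.** *The algebra $A$ satisfies every valid equation of width at most $m$.*

*Proof.* Fix $(g_1,v^1),\dots,(g_m,v^m)\in A$. Call a position *generic* if it avoids every local $g_l$. At most $4m$ positions are not generic.

Let $u$ be a term in $m$ variables, and define $f$ and $y$ as in Lemma 7. The value of $u$ in $A$ has the form $(f,v)$. We prove the following claim by induction on $u$:

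> If $f$ is tame, then $v$ is the constant vector with entry $y_j$, for every generic $j$.

For a variable, the claim is M.2. Otherwise, $u$ is an operation $\sigma$ applied to at most $r$ terms $u_p$. Let $(f_p,\hat v^p)$ be the value of $u_p$ in $A$, and put $y^p_j=u_p(v^1_j,\dots,v^m_j)$.

Choose a generic position $j$ which also avoids every local $f_p$. This is possible because $4(m+r)<n+1$. If $f_p$ is tame, then $\hat v^p_j=y^p_j$ by induction. If $f_p$ is local, then $\hat v^p_j=f_p(w_j)=y^p_j$ by M.1 and Lemma 7(a). In particular, if $f_p$ is a constant then both entries equal that constant.

Since $f=\sigma((f_p)_p)$ is tame, Lemma 5(b) shows that these cases cover every essential argument of $\sigma$. By the definition of the operations and (3),
$$v_j=\sigma\big((\hat v^p_j)_p\big)=\sigma\big((y^p_j)_p\big)=y_j.$$
The vector $v$ is constant, and $y$ is constant on generic positions by Lemma 7(b). This proves the claim.

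Both $f$ and $y$ depend only on the class of $u$ in $Q_m$. They determine $v$, by the claim if $f$ is tame and by M.2 otherwise. So terms related by $\approx$ have the same value in $A$. ∎

*Proof (of Theorem 2, concluded).* By Lemma 8, it remains to refute $(E_n)$ in $A$. Write $\underline s$ for the constant vector with entry $s$, and assign
$$x_1\mapsto(x_1,\underline1),\qquad x_n\mapsto(x_n,\underline0),\qquad x_i\mapsto\big(x_i,(x_i(w_j))_{j\in J}\big)\quad(1<i<n).$$
These pairs belong to $A$. Indeed, $x_1$ and $x_n$ are tame and the other variables are not. A position avoiding $x_1$ has $j\ge2$, so $x_1(w_j)=1$. A position avoiding $x_n$ has $j\le n-2$, so $x_n(w_j)=0$.

Under this assignment, $z_i$ evaluates to some $(z_i,v)\in A$, and $v$ is constant because $z_i$ is tame. Choose $j\in J$ with $|j-i|\ge2$. Then $j$ avoids $z_i$ and $z_i(w_j)=0$, so $v=\underline0$ by M.1.

Each constant $s$ evaluates to $(s,\underline s)$, and sums and constant multiples of tame elements are tame. By the definition of the operations, the two sides of $(E_n)$ therefore evaluate to $(\omega\tau_n,\underline0)$ and $(\omega\tau_n,\underline\omega)$. These are different, since $\omega\ne0$. ∎
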